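# Integrate First, Then Count: Lifted Weighted Model Integration with Local Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted first-order model integration (WFOMI) extends lifted inference to theories with real-valued function symbols. Feldstein and Belle established its tractability for rational weights using knowledge compilation and symbolic integration. We give a short, self-contained proof. The theory is fixed, and is either a two-variable sentence or a first-order circuit that groups together the atoms sharing a real variable. The weight of an atom depends only on function terms with that atom's variables, and the integrals converge absolutely. The WFOMI is then an integer polynomial, computable in time polynomial in the domain size, evaluated at finitely many integrals that do not depend on the domain. For univariate rational weights, a geometric series gives its value to any requested number of bits in polynomial time. We also show that the problem becomes hard if the grouping is dropped or the circuit is part of the input.

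## 1 INTRODUCTION

Relational probabilistic models describe many objects with few rules, and lifted inference aims to answer queries about them in time polynomial in the number of objects. For discrete models this is achieved by weighted first-order model counting (WFOMC) [Van den Broeck, 2013]. Continuous quantities are handled, at the ground level, by weighted model integration (WMI) [Belle et al., 2015].

Feldstein and Belle [2021] combined the two into WFOMI. Their Theorem 2 states that WFOMI queries on a given sda-DNNF circuit take polynomial time if the weights are rational functions obeying a restriction on their variables. With their compilation result, this covers the two-variable fragment. The argument splits overlapping comparisons, compiles the theory, carries symbolic weights and bounds through the circuit, and finally invokes the symbolic integration algorithm of Gerhard [2004, Theorem 7.32].

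**Results** We prove this theorem by separating integration from counting. First, Fubini's theorem replaces all real variables by finitely many constants. Second, what remains is a discrete count. For a circuit it follows from the sum and product rules, and for a two-variable sentence it has a closed form that needs no compilation. Third, for univariate rational weights, the constants are evaluated by bisection and a geometric series. No antiderivative of a rational function is computed, and no earlier tractability result is assumed.

Circuits are taken to be fixed and *grouped*. Grouping is absent from the wording of their Theorem 2, but it is asserted in the discussion that follows it, and their algorithms rely on it. We show that the theorem fails without it unless $\#\mathrm P_1$ is tractable. Two-variable sentences need no such condition.

Section 2 fixes the setting and Section 3 gives an example. Section 4 states four lemmas and the theorem, and Section 5 examines the hypotheses. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendix.

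## 2 PRELIMINARIES

### 2.1 WEIGHTED FIRST-ORDER MODEL INTEGRATION

The domain has $n\ge1$ elements, including those named in the theory $\Delta$. Each function symbol ranges over an interval with rational or infinite endpoints. A comparison $f(\mathbf x)\bowtie c$ with a rational $c$ is treated as one more predicate. A *model* is a truth assignment to all ground atoms that satisfies $\Delta$.

Each predicate has a weight for either polarity. A weight is a real function of some function terms, and may be negative. The ground terms occurring in comparisons or weights are the *real variables*. For a ground literal $l$, let $u_l$ be its weight, multiplied by the indicator of $l$ if $l$ is a comparison or a negated comparison.

**Definition 1** (WFOMI [Feldstein and Belle, 2021]). *With integration over the ranges of all real variables,*

$$\mathrm{WFOMI}(\Delta,w)=\sum_{M\models\Delta}\int\prod_{l\in M}u_l. \tag{1}$$

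We assume throughout that these integrals converge absolutely.

**Definition 2** (Local weights). *The weights are* local *if every function term in a weight of $p(x_1,\dots,x_k)$ has $\{x_1,\dots,x_k\}$ as its set of arguments.*

This is the restriction in Lemma 3 of Feldstein and Belle. It allows, for instance, $w(p(x,y))=f_1(x,y)f_2(x,y)$.

Link two ground atoms if some real variable occurs in both, either in the atom itself or in one of its two weights. The connected components are called *clusters*. A ground formula is *closed* if its atoms form a union of clusters.

### 2.2 CIRCUITS

An *sda-DNNF* [Van den Broeck, 2013] is built from literals by $\wedge$, $\vee$ and two kinds of quantifier node. A $\forall$-node is the conjunction of the instances of its child over a constrained set of tuples. An $\exists\mathsf D$-node is the disjunction of the instances of its child over the subsets $\mathsf D$ of a specified set. After grounding:

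- the members of a conjunction have disjoint sets of atoms;
- the members of a disjunction are mutually exclusive and have the same atoms;
- the instances of a $\forall$-node agree up to renaming of domain elements, as do the instances of an $\exists\mathsf D$-node with equal $|\mathsf D|$;
- the root mentions every ground atom.

The instances in each such class can be counted, and one of them exhibited, in polynomial time, by listing tuples or by a binomial coefficient.

**Definition 3** (Grouped circuit). *An sda-DNNF is* grouped *if every ground instance of the child of a quantifier node is closed.*

This formalizes the shape that Feldstein and Belle assume after the rearrangement in their Figure 2. Their Algorithms 2 and 3 accordingly pass no integration bounds above a quantifier node.

## 3 MOTIVATING EXAMPLE

Consider a hybrid version of the familiar friends-and-smokers theory. Each person has a score $s(x)\in[0,2]$. Let $h(x)$ be the comparison $s(x)\ge1$, with weight $1/(1+s(x))$ for both polarities. Give *knows* unit weights, and let

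$$\Delta=\forall x\forall y:\ h(x)\wedge \mathit{knows}(x,y)\Rightarrow h(y).$$

Integrating out one person's score leaves $c_+=\ln(3/2)$ if $h$ holds and $c_-=\ln2$ otherwise. If $h$ holds for $k$ people, then $k(n-k)$ of the *knows* atoms must be false and the rest are free. Hence

$$\mathrm{WFOMI}(\Delta,w)=\sum_{k=0}^n\binom nk2^{\,n^2-k(n-k)}\,c_+^{\,k}\,c_-^{\,n-k}.$$

The integrals do not depend on $n$, and the polynomial does not depend on the weight of $h$. The general case separates in the same way.

## 4 LIFTED WMI

In this section the weights are local. We fix $\Delta$, the ranges, and the function terms on which each weight depends.

### 4.1 INTEGRATING OUT THE REAL VARIABLES

A *type* $\tau$ is a truth assignment to a cluster, up to renaming of domain elements. Give it an indeterminate $X_\tau$ and the value

$$c_\tau=\int\prod_{l\in\tau}u_l,$$

integrated over the real variables of the cluster. For a closed ground formula $\phi$, define

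$$W(\phi)=\sum_{M\models\phi}\ \prod_K X_{\mathrm{type}(M|_K)}.$$

Here $M$ ranges over assignments to the atoms of $\phi$, and $K$ over the clusters they form. We write $W(\Delta)$ for this sum taken over all ground atoms.

**Lemma 1.** *The number of types is bounded independently of $n$, and $\mathrm{WFOMI}(\Delta,w)$ is the value of $W(\Delta)$ at $X_\tau=c_\tau$.*

Overlapping comparisons need no preprocessing, since a contradictory combination simply has $c_\tau=0$.

### 4.2 COUNTING

**Lemma 2.** *If $\Delta$ is a grouped sda-DNNF, then $W(\Delta)$ is computable in time polynomial in $n$.*

**Lemma 3.** *If $\Delta$ is a two-variable sentence, possibly with equality and constants, then $W(\Delta)$ is computable in time polynomial in $n$.*

### 4.3 COMPUTATION OF WFOMI

Polynomials are given as dense lists of binary coefficients, while $n$ and the precision $N$ are given in unary.

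**Lemma 4.** *Let $F,G\in\mathbb Z[t]$, and let $F/G$ be absolutely integrable on an interval $I$ with rational or infinite endpoints. From $F,G,I,N$ one can compute in polynomial time a rational number within $2^{-N}\int_I|F/G|$ of $\int_IF/G$. Moreover, $\int_I|F/G|\le2^{\mathrm{poly}}$, with exponent polynomial in the size of $F,G,I$.*

**Theorem 1.** *Let $\Delta$ be a fixed grouped sda-DNNF or a fixed two-variable sentence, with local weights for which (1) converges absolutely.*

*(a) $\mathrm{WFOMI}(\Delta,w)$ is exactly the value of an integer polynomial, computable in time polynomial in $n$, at finitely many integrals independent of $n$.*

*(b) Suppose each weight is a quotient of integer polynomials in one function term. Then $\mathrm{WFOMI}(\Delta,w)$ can be computed with absolute error at most $2^{-N}$, in time polynomial in $n$, $N$, the degrees and the coefficient lengths. For non-negative weights, the relative error can also be made at most $2^{-N}$.*

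*(c) The conclusions of (b) also hold for quotients of integer polynomials in several function terms, if the ranges are compact and the denominators are fixed and have no zero on them.*

Parts (a) and (b) give Theorem 2 of Feldstein and Belle, whose appeal to Gerhard concerns univariate rational functions. Part (c) includes multivariate polynomial weights on compact ranges. For non-negative weights, the relative bound yields query probabilities $\mathrm{WFOMI}(\Delta\wedge q,w)/\mathrm{WFOMI}(\Delta,w)$ whenever both theories meet the hypotheses and the denominator is nonzero.

## 5 CAN THE HYPOTHESES BE DROPPED?

Locality has to include the variables of the atom itself. If $w(p(x,y))=a(x)\in[0,1]$, then for one value of $x$ the formula $\forall y\,p(x,y)$ has weight $\int_0^1a^n\,da=1/(n+1)$. The power rule in Lemma 3 of Feldstein and Belle would give $2^{-n}$.

The conditions on circuits cannot be dropped either, unless hard counting problems are easy. Recall that $\#\mathrm P_1$ is the class of $\#\mathrm P$ problems with unary input.

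**Theorem 2.** *Even for local, univariate, possibly negative weights of degree at most one, computing the WFOMI with error below $1/2$ is*

*(i) $\#\mathrm P_1$-hard for some fixed sda-DNNF that is not grouped;*

*(ii) $\#\mathrm P$-hard if a grouped sda-DNNF is part of the input.*

Theorem 1 does not depend on this result.

## 6 RELATED WORK

The problem and the tractability statement are due to Feldstein and Belle [2021], and we know of no later proof. Their Theorems 4 and 5 reduce WFOMI to WFOMC for two special kinds of weights. Lemma 1 extends that idea to all local weights by integrating whole clusters. Treating comparisons as Boolean atoms goes back to Belle et al. [2015].

The counting techniques are known. The circuit rules in Lemma 2 are those of Van den Broeck [2013], which Feldstein and Belle also use. Discrete two-variable logic has one tractability proof by compilation [Van den Broeck, 2011, Van den Broeck et al., 2014] and one by cells [Beame et al., 2015]; see Tóth et al. [2026] for a recent account. Lemma 3 follows the cell argument, with a variant of the signed Skolemization of Van den Broeck et al. [2014]. Beame et al. also regard the count as a polynomial in the weights.

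Bisection near poles is standard in validated integration [Petras, 2002, Johansson, 2018], and the root separation estimate in Lemma 4 is a crude form of the discriminant bound of Mahler [1964]. Our contribution is to arrange these elementary steps so that they replace the splitting of comparisons, hybrid compilation, the propagation of symbolic weights and bounds, and symbolic integration.

## 7 CONCLUSION

For a fixed two-variable sentence or grouped circuit with local weights, WFOMI is a discrete count evaluated at finitely many integrals. Our exact answer leaves these as definite integrals, where a symbolic integrator would rewrite the univariate ones with logarithms and algebraic numbers. Our numerical bound does not cover multivariate denominators that are part of the input or vanish on the range, or multivariate weights on unbounded ranges. Only Theorem 1(a) applies to those.

## A PROOFS

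### A.1 PROOF OF LEMMA 1

By locality, linked atoms have the same set of arguments. The arity is bounded, so clusters have bounded size and there are boundedly many types. Renaming does not change $c_\tau$, since weights depend only on the predicate.

Different clusters share no real variable. By Fubini's theorem, the integral for a model $M$ in (1) is therefore $\prod_Kc_{\mathrm{type}(M|_K)}$. Summing over $M$ gives the claim.

If a factor has an integrand that vanishes almost everywhere, we read the product as zero. Otherwise Tonelli's theorem shows that every factor converges absolutely. ∎

The polynomials in the next two proofs have a fixed number of indeterminates. Their degrees and coefficient lengths are at most linear in the number of ground atoms, because they are (signed) counts of assignments. Arithmetic on them thus takes time polynomial in $n$.

### A.2 PROOF OF LEMMA 2

Let $\phi$ be the root or an instance of the child of a quantifier node, so that $\phi$ is closed. We compute $W(\phi)$ by recursion on quantifier depth.

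Multiply out the $\wedge$- and $\vee$-nodes above the topmost quantifier nodes. This writes $\phi$ as a disjunction of boundedly many mutually exclusive terms $\sigma\wedge Q_1\wedge\dots\wedge Q_r$. Here $\sigma$ is a conjunction of literals, the $Q_i$ are quantifier nodes, and the atoms of $\sigma,Q_1,\dots,Q_r$ partition those of $\phi$. The $Q_i$ are closed by grouping, so $\sigma$ is closed too. Hence

$$W(\phi)=\sum W(\sigma)\,W(Q_1)\cdots W(Q_r),$$

where the sum is over the terms and each $W(\sigma)$ is a monomial.

Renaming leaves $W$ unchanged. A $\forall$-node with $s$ instances therefore has value $W(\psi)^s$, for any instance $\psi$. An $\exists\mathsf D$-node has value $\sum_ks_kW(\psi_k)$, where $\psi_k$ is any of its $s_k$ instances with $|\mathsf D|=k$. Each quantifier node makes at most $n+1$ recursive calls, and the depth is fixed. ∎

### A.3 PROOF OF LEMMA 3

*Removing quantifiers.* Write $\Delta$ as $\forall x\forall y\,\Phi$, initially with $\Phi=\Delta$, and rewrite $\exists$ as $\neg\forall\neg$. Up to exchanging $x$ and $y$, an innermost quantified subformula of $\Phi$ is $\forall y\,\chi(x,y)$. Take fresh unary predicates $Z,T$, replace the subformula by $Z(x)$, and conjoin to $\Phi$

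$$(Z(x)\Rightarrow T(x))\wedge(T(x)\Rightarrow\chi(x,y)).$$

Weight each assignment by its monomial on the original atoms, times $-1$ for every true $Z$- or $T$-atom.

Fix everything except $T$, and sum the signs contributed by an element $a$ over the permitted values of $T(a)$:

| | $Z(a)$ true | $Z(a)$ false |
|---|---|---|
| $\forall y\,\chi(a,y)$ true | $(-1)^2=1$ | $1-1=0$ |
| $\forall y\,\chi(a,y)$ false | $0$ | $1$ |

Only the assignments with $Z(a)\Leftrightarrow\forall y\,\chi(a,y)$ for all $a$ survive, so the total weight is unchanged. Repeating this step, we reach $\forall x\forall y\,\psi(x,y)$ with $\psi$ quantifier-free and total weight $W(\Delta)$.

*Counting.* Let $E$ be the set of named elements. For a set $S$ of unnamed elements, let the block $B_S$ consist of the atoms whose unnamed arguments form exactly $S$. No cluster meets two blocks, so weights multiply across blocks.

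Fix one of the boundedly many assignments to $B_\emptyset$ that satisfy $\psi$ on $E\times E$. A *cell* is an assignment to $B_{\{a\}}$ that satisfies $\psi$ on $(E\cup\{a\})^2$. Let the cells have weights $\alpha_1,\dots,\alpha_q$. For $a\ne b$ in cells $i,j$, let $\beta_{ij}$ be the total weight of the assignments to $B_{\{a,b\}}$ that satisfy $\psi(a,b)\wedge\psi(b,a)$. By renaming, these quantities do not depend on $a,b$, and $\beta_{ij}=\beta_{ji}$.

Once every unnamed element has a cell, each remaining constraint concerns a single block $B_{\{a,b\}}$. Collecting the choices that put $k_i$ elements in cell $i$, the blocks with $|S|\in\{1,2\}$ contribute

$$\sum_{k_1+\dots+k_q=n-|E|}\binom{n-|E|}{k_1,\dots,k_q}\prod_i\alpha_i^{k_i}\beta_{ii}^{\binom{k_i}2}\prod_{i<j}\beta_{ij}^{k_ik_j}.$$

This sum has polynomially many terms. Multiply it by the weight of the assignment to $B_\emptyset$, and by the total weight of each block with $|S|\ge3$. Such blocks are unconstrained, of bounded size, and polynomially many. Summing over the assignments to $B_\emptyset$ gives $W(\Delta)$. ∎

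### A.4 PROOF OF LEMMA 4

Cut $I$ at $\pm1$, substitute $1/t$ on the outer parts, rescale each part, and cancel common factors. We may thus assume that $I=[0,1]$ and that $F,G$ are coprime. Integrability then means that $G$ has no zero on $[0,1]$. Put $d=\max(1,\deg G)$.

*Geometric series.* For an interval with midpoint $m$ and radius $r$, expand $h=1-G/G(m)$ as $\sum_{k\ge1}h_k(t-m)^k$. Call the interval *good* if $\sum_k|h_k|r^k\le1/2$. On a good interval $|h|\le1/2$, and

$$\frac F{G(m)}\,(1+h+\dots+h^{N-1})=\frac FG\,(1-h^N). \tag{2}$$

The left side is a polynomial, which we integrate exactly. It differs from $F/G$ by at most $2^{-N}|F/G|$. So it suffices to bisect $[0,1]$ until every piece is good, provided that this takes polynomially many steps.

*Width of the bisection.* We have $G(t)/G(m)=\prod_z\bigl(1+\frac{t-m}{m-z}\bigr)$, with $z$ ranging over the complex roots of $G$. If every root is at distance at least $3dr$ from $m$, then

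$$\sum_k|h_k|r^k\le\Bigl(1+\frac1{3d}\Bigr)^d-1<\frac12,$$

and the interval is good. Midpoints on one level are $2r$ apart, so each root spoils at most $3d$ of them. Each level therefore has at most $3d^2$ bad intervals.

*Depth of the bisection.* Let $H$ bound the absolute values of the coefficients of $t(t-1)G$. Let $z_1,\dots,z_s$ be its distinct roots, and $a$ the leading coefficient of its primitive squarefree part. Then $|a|\le H$ and $|z_i|\le H+1$. The discriminant $a^{2s-2}\prod_{i<j}(z_i-z_j)^2$ is a nonzero integer, and it is a product of at most $2s^2$ factors of modulus at most $2H+2$. So distinct roots are at least $\delta=(2H+2)^{-(d+2)^2}$ apart.

A root of $G$ is thus at least $\delta/2$ from $[0,1]$: compare a real root with $0$ and $1$, and a non-real root with its conjugate. All intervals are good once $3dr\le\delta/2$, which happens after polynomially many levels.

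Finally, $|F/G|\le2|F|/|G(m)|$ on each piece, and $G(m)$ is a nonzero rational of polynomial length. This gives the bound on $\int|F/G|$. ∎

### A.5 PROOF OF THEOREM 1

Part (a) is Lemma 1 combined with Lemma 2 or 3.

For (b), delete the monomials of $W(\Delta)$ that contain a type with a zero weight or a region of measure zero. For each remaining type, $c_\tau$ is a rational constant times one integral per real variable. Each is an absolutely convergent integral of a rational function over a bounded number of intervals. By Lemma 4, approximate it to within $\varepsilon$ times the integral of the absolute value, and substitute the results into $W(\Delta)$.

Let $v$ be the number of real variables, which is polynomial in $n$. Each model's contribution has at most $v$ approximated factors, so the total error is at most

$$\bigl((1+\varepsilon)^v-1\bigr)\,\mathrm{WFOMI}(\Delta,|w|).$$

The last factor is at most $2^{\mathrm{poly}}$ by Lemma 4, and it equals $\mathrm{WFOMI}(\Delta,w)$ for non-negative weights. Both error bounds therefore hold with $\log(1/\varepsilon)$ polynomial in the input size.

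For (c), each $c_\tau$ is the integral of some $F/G$ over a fixed finite union of bounded boxes, with $G$ fixed and nonzero on their closures. By uniform continuity, a fixed rational grid makes $|1-G/G(m)|\le1/2$ on every grid box, where $m$ is its centre. Apply (2) on each box and conclude as in (b). ∎

### A.6 PROOF OF THEOREM 2

The weights can force two atoms to agree. Give $P,\neg P$ the weights $(1\pm t)/2$ and $Q,\neg Q$ the weights $(1\pm3t)/2$, for a shared real variable $t\in[-1,1]$. The integral of the product is $1$ if $P$ and $Q$ agree, and $0$ otherwise.

(i) Beame et al. [2015, Theorem 3.1 and Lemma 3.3] give a fixed sentence $\Gamma=\forall\mathbf x\,\psi$, with $\psi$ quantifier-free and weights $\pm1$, whose WFOMC as a function of unary $n$ is $\#\mathrm P_1$-hard. For the $i$th occurrence of a relational atom in $\psi$, introduce predicates $P_i(\mathbf x),Q_i(\mathbf x)$, weighted as above with $t=f_i(\mathbf x)$ for a fresh function symbol $f_i$. Build two circuits:

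- $C_1$ is $\Gamma$ with the $i$th occurrence replaced by $P_i(\mathbf x)$, and with its body written as the disjunction of its satisfying truth-table rows.
- $C_2$ says, for every predicate $R$ of $\Gamma$ and every tuple $\mathbf z$, that the following atoms are all true or all false: $R(\mathbf z)$, and each $Q_i(\mathbf a)$ for which the $i$th occurrence becomes $R(\mathbf z)$ at $\mathbf x=\mathbf a$.

After each $\forall$-node is split by the equality pattern of its variables, both are sda-DNNFs. They have no atom in common, so $C_1\wedge C_2$ is an sda-DNNF as well. The weights force $P_i=Q_i$, so its WFOMI is the integer $\mathrm{WFOMC}(\Gamma)$.

(ii) Apply the same construction to a propositional 3-CNF with unit weights, using nullary symbols and one truth table per clause. The circuit has linear size, and it is grouped because it has no quantifier nodes. Its WFOMI is the number of satisfying assignments, which is $\#\mathrm P$-hard to compute [Valiant, 1979]. ∎
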